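# A Ridge Just Far Enough: When Beating Least Squares Requires Negative Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

On a full-rank design, every fixed negative ridge penalty is worse than least squares at every signal. We show that negative penalties can nevertheless be indispensable once the penalty is chosen from the data. Under Gaussian noise and in-sample prediction loss, let $a_1\le\dots\le a_m$ be the reciprocal eigenvalues of the Gram matrix. Some nonnegative tuning rule dominates least squares if and only if $a_m<a_1+\dots+a_{m-1}$. Some rule with values in the full feasible range does so if and only if $a_k<a_1+\dots+a_{k-1}$ for at least one $k$. Both statements hold at every sample size and cover all measurable rules, and the second extends to every positive definite quadratic loss. Between the two conditions, every dominating rule must take both signs. Allowing negative values raises the condition number below which domination is guaranteed from $m-1$ to $2^{m-2}$.

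## 1 Introduction

The classical argument for ridge regression is that, for each signal, some positive penalty improves on least squares [1]. That penalty depends on the unknown signal. A practical guarantee must therefore concern a tuning rule, and the strongest such guarantee is domination: the tuned estimator is never worse than least squares and is sometimes better. The known conditions for domination fail when one eigenvalue is much smaller than the others, which is the situation ridge regression was designed for.

Kim and Oh [2] study a negative-capable ridge family, in which the penalty may go below zero as long as the objective stays strictly convex. They associate negative adjustments with signal in weak eigendirections and propose selecting the adjustment automatically. Their sign-switch theorem, however, is relative to a positive baseline, and their selector keeps the net penalty positive. There is a simple obstacle to going further: a fixed negative net penalty adds both bias and variance to least squares.

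We ask whether this obstacle survives data-dependent selection. **Is there a design on which ridge regression can dominate least squares only if its penalty is sometimes negative?**

There are many such designs, and we identify them exactly. On these designs a successful rule shrinks when the weak-direction statistics are near zero and anti-shrinks when they are large. Thus a link between weak-spectrum signal and negative regularization holds with no baseline at all.

The paper makes four contributions.

- **An exact criterion for the negative-capable family.** A dominating rule exists unless an explicit sequence of eigenvalues is superincreasing. The rule has a closed form and, in the correctly specified model, does not need the noise variance.
- **A forced sign switch.** The classical trace condition is necessary for domination among all nonnegative rules. When it fails, negative penalties must occur at large values of the weakest coordinate.
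- **Sharp conditioning thresholds.** The guaranteed range of condition numbers is linear in the dimension for nonnegative rules and exponential for negative-capable rules.
- **A large separation in risk.** On some designs a negative-capable rule dominates least squares and removes almost all of its risk at small signals, while no nonnegative rule dominates at all.

## 2 Related Work

### 2.1 Ridge Regression and Minimax Shrinkage

Following Stein [3] and James and Stein [4], Bock [5] identified a trace condition for improvement by spherically symmetric shrinkage. Thisted [6] and Strawderman [7] constructed minimax adaptive ridge estimators. The closest earlier work is Casella's [8, 9], which gives necessary and sufficient conditions for minimaxity within a structured class of ridge rules and describes their conflict with ill-conditioning. Sufficiency of the trace condition below belongs to this literature. With a separate penalty for each direction, domination is possible on every full-rank design of dimension at least three [10].

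We keep a single scalar penalty and let it depend arbitrarily on the data. To our knowledge, the criterion for signed rules and the necessity statement for arbitrary nonnegative rules are new.

### 2.2 Negative Regularization

Negative oracle penalties arise in overparameterized regression [11, 12, 13] and under distribution shift [14]. Recent work also considers more general mixed-sign spectral filters [15]. In those settings, anti-shrinkage corrects a bias already present in the unpenalized fit. For underparameterized in-distribution prediction, the oracle penalty in the model of [14] is nonnegative. In our setting least squares is unbiased and the oracle penalty is positive at every signal, so the need for negative values comes entirely from adaptation.

### 2.3 Admissibility Arguments

Our upper bounds use Stein's integration-by-parts identity [16]. Our impossibility proofs use Blyth's method [17], with slowly decaying cutoffs in the spirit of Brown [18]. Least squares is inadmissible among all estimators when $m\ge3$, so the priors must exploit the restriction to the ridge path. We build them one coordinate at a time from anisotropic dilations.

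## 3 Theory

### 3.1 Problem Setup

Let $\Phi\in\mathbb R^{n\times m}$ be a fixed feature matrix of rank $m$, and let $Y$ be Gaussian with covariance $\sigma^2I_n$. Its mean is arbitrary and need not lie in the span of the features. Define

$$
\hat\Sigma=\frac{\Phi^\top\Phi}{n},\qquad
\hat\beta_\lambda=(\hat\Sigma+\lambda I)^{-1}\frac{\Phi^\top Y}{n},\qquad
\beta^\dagger=\mathbb E\hat\beta_0 .
$$

If $\mu_{\min}$ is the smallest eigenvalue of $\hat\Sigma$, the feasible range is $(-\mu_{\min},\infty]$, with $\hat\beta_\infty=0$.

For a positive definite matrix $Q$, the risk of an estimator $b$ is $\mathbb E(b-\beta^\dagger)^\top Q(b-\beta^\dagger)$. The choice $Q=\hat\Sigma$ gives in-sample excess prediction risk, and $Q=I$ gives coefficient error. In a correctly specified model, the population covariance gives out-of-sample excess risk conditional on the design.

**Definition 1 (Safe and dominating rules).** A *tuning rule* $\hat\lambda$ is a measurable function of $Y$, and possibly of independent randomization, with feasible values. It may depend on $\Phi$, $Q$ and $\sigma$. It is *safe* if the risk of $\hat\beta_{\hat\lambda}$ is at most that of $\hat\beta_0$ for every mean. It *dominates* least squares if, in addition, the inequality is strict for some mean.

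The relevant spectrum is that of

$$
A=\hat\Sigma^{-1}Q\hat\Sigma^{-1},\qquad\text{with eigenvalues }0<a_1\le\dots\le a_m .
$$

We rotate coordinates so that $A=\operatorname{diag}(a_j)$. If $Q$ commutes with $\hat\Sigma$, we also arrange that $\hat\Sigma=\operatorname{diag}(\mu_j)$. Then $a_j=1/\mu_j$ for in-sample prediction and $a_j=1/\mu_j^2$ for coefficient error. In both cases the last coordinate is the weakest eigendirection.

Put $\Omega=\hat\Sigma^{1/2}$ in the commuting case and $\Omega=\sqrt{\mu_{\min}}\,I$ otherwise, and define

$$
Z=\frac{\sqrt n}{\sigma}\,\Omega\hat\beta_0,\qquad \theta=\mathbb EZ .
$$

In the commuting case, $Z\sim N(\theta,I)$ is the vector of $z$-statistics of the principal components. We write $\varphi_d$ for the standard normal density on $\mathbb R^d$, and $\varphi=\varphi_1$.

### 3.2 Domination over the Negative-Capable Family

**Definition 2 (Superincreasing spectrum).** The sequence $(a_j)$ is *superincreasing* if $a_k\ge\sum_{j<k}a_j$ for every $k\le m$.

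A single violation of these inequalities is enough to improve on least squares.

**Proposition 1 (A dominating rule).** *Suppose $a_k<\sum_{j<k}a_j$. Put $d=m-k$ and $p=2\operatorname{tr}A/a_k$. For $(x,y)\in\mathbb R^k\times\mathbb R^d$, define*

$$
\Lambda(x,y)=\frac{\epsilon^{-d}\varphi_d(y/\epsilon)-\eta\,(1+|y|^2)^{-p}}{1+|x|^2}.
$$

*There are $\epsilon,\eta\in(0,1)$ such that, for all sufficiently small $\gamma>0$, the rule $\hat\lambda=\gamma\Lambda(Z)$ is feasible and has strictly smaller risk than least squares at every mean.*

*If $n>m$ and the mean lies in the span of $\Phi$, the same holds, with different constants, when $\sigma$ is replaced in $Z$ by the residual standard deviation.*

When $d=0$, the numerator is $1-\eta$ and the rule is positive. When $d\ge1$, the rule is negative for large $|y|$. The improvement comes from the first $k$ coordinates, and the negative tail pays for the harm that shrinkage causes in the others.

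**Proposition 2 (Impossibility for superincreasing spectra).** *If $(a_j)$ is superincreasing, every safe rule equals zero almost surely.*

These propositions are proved in Appendices B and C. Together they give the main characterization.

**Theorem 3 (Exact domination criterion).** *For every full-rank design and every $Q\succ0$, a tuning rule dominating least squares exists if and only if*

$$
a_k<\sum_{j<k}a_j\quad\text{for some }k\le m. \tag{1}
$$

### 3.3 Forced Sign-Switch Theorem

Assume now that $Q$ commutes with $\hat\Sigma$. The case $k=m$ of (1) is the classical trace condition $\operatorname{tr}A>2a_m$. When it fails, the sign of a safe rule is tightly constrained.

**Proposition 4 (Tail constraint).** *Suppose $a_m\ge\sum_{j<m}a_j$, and let $r\ge0$. A safe rule that is almost surely nonnegative on $\{Z_m>r\}$ is almost surely zero there. The same holds for $\{Z_m<-r\}$.*

No assumption is made about the rule outside the half-space. Positive penalties in the tail of the weakest coordinate can be compensated only by negative penalties in the same tail.

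**Theorem 5 (Forced sign switch).** *If $Q$ commutes with $\hat\Sigma$, exactly one of the following holds.*

1. *$a_m<\sum_{j<m}a_j$, and a nonnegative rule dominates least squares.*
2. *$a_m\ge\sum_{j<m}a_j$, but (1) holds. Dominating rules exist, and each takes both signs with positive probability. Moreover, each satisfies, for all $r\ge0$,*
$$
\mathbb P(\hat\lambda>0,\ |Z_m|>r)>0\quad\Longrightarrow\quad \mathbb P(\hat\lambda<0,\ |Z_m|>r)>0 .
$$
3. *The spectrum is superincreasing, and no rule dominates least squares.*

The second regime first appears at $m=4$. In that regime, any nonnegative selector that is not almost surely zero is strictly worse than least squares at some signal. This includes selection over $[0,\infty]$ by unbiased risk estimation, cross-validation or marginal likelihood.

**Corollary 6 (Sharp conditioning thresholds).** *Let $m\ge3$ and $Q=\hat\Sigma$. A dominating nonnegative rule exists whenever the condition number of $\hat\Sigma$ is below $m-1$. A dominating negative-capable rule exists whenever it is below $2^{m-2}$. Each statement fails for some design at its threshold.*

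Appendix D proves these three results.

### 3.4 Size of the Gain

Proposition 1 is perturbative, and its gain may be small. A different rule shows that the separation between the two families can be almost the whole risk.

**Theorem 7 (Large gain under exact safety).** *For every $\epsilon>0$ and $B<\infty$, there is $k_0$ with the following property. Let $k\ge k_0$, $m=k+1$, and*

$$
Q=\hat\Sigma=\operatorname{diag}(1,\dots,1,\mu),\qquad 0<\mu\le1/k .
$$

*Write $\theta=(\xi,\zeta)\in\mathbb R^k\times\mathbb R$, and measure risk in units of $\sigma^2/n$. Every safe nonnegative rule has risk identically $k+1$. In contrast, some rule with $\hat\lambda\ge-\mu/2$ has risk below $k+1$ everywhere and risk at most*

$$
\frac{k|\xi|^2}{k+|\xi|^2}+\epsilon k\qquad\text{whenever }|\zeta|\le B .
$$

The first term equals $\min_t\{(1-t)^2k+t^2|\xi|^2\}$, which is a lower bound on the risk of every fixed penalty. On the slab $|\zeta|\le B$, the rule is therefore within $\epsilon k$ of oracle ridge, uniformly in the weak eigenvalue. The rule and the proof appear in Appendix E.

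## 4 Worked Example

**Setup.** Take $m\ge3$ standardized features that are orthogonal except for one pair with correlation $\rho\in(0,1)$. The Gram eigenvalues are $1+\rho,1,\dots,1,1-\rho$. We apply Theorem 5 with in-sample prediction loss.

**Results and analysis.** A nonnegative rule can dominate exactly when $2\rho/(1-\rho^2)<m-2$. For $m\ge4$, the three smallest $a_j$ are $1/(1+\rho),1,1$, so (1) always holds with $k=3$. Table 1 shows that one strongly correlated pair defeats every nonnegative rule, whereas for $m\ge4$ it never defeats the negative-capable family.

*Table 1. Correlations for which a dominating rule exists, with thresholds rounded.*

| $m$ | Nonnegative rules | Negative-capable rules |
|---|---|---|
| 3 | $\rho<0.414$ | $\rho<0.414$ |
| 4 | $\rho<0.618$ | every $\rho<1$ |
| 10 | $\rho<0.883$ | every $\rho<1$ |
| 20 | $\rho<0.946$ | every $\rho<1$ |

## 5 Discussion

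### 5.1 Anti-Shrinkage Can Reduce Effective Complexity

Kim and Oh observe that a fixed negative penalty has more than $m$ degrees of freedom. Selection can reverse this. For in-sample prediction, write the standardized estimator as $Z-g(Z)$. By Stein's identity, its degrees of freedom are $m-\mathbb E\operatorname{div}g$, and its risk minus that of least squares is $\mathbb E|g|^2-2\mathbb E\operatorname{div}g$.

The rule of Proposition 1 therefore has fewer than $m$ degrees of freedom at every signal. When $d\ge1$, this includes signals at which it selects a negative penalty with probability arbitrarily close to one. It moves estimates outward, but by an amount that decreases fast enough to compress them on average.

### 5.2 Limitations and Future Work

The results assume Gaussian noise and condition on the design. The characterization of nonnegative rules also requires a commuting loss, and we do not know its form without that assumption.

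Exact domination is a strict criterion. Proposition 4 does not say that a nonnegative rule loses much at its worst signal. Our constants are not optimized, and the value of $k_0$ obtained in Theorem 7 is very large. Finding the best safe improvement at moderate dimension remains open.

## 6 Conclusion

Ridge regression with a feasible data-dependent penalty can dominate least squares exactly when the spectrum of $\hat\Sigma^{-1}Q\hat\Sigma^{-1}$ is not superincreasing. For commuting losses, nonnegative penalties suffice exactly under the trace condition. On every design between these conditions, a uniform improvement requires negative regularization, even though no fixed negative penalty is ever useful.

## Appendix A. Additional Notation and Technical Setup

Constants $c,C>0$ may depend on the design and the loss, and may change between occurrences.

### A.1 Canonical form

Put $\Gamma=\Omega\hat\Sigma^{-1}\Omega\preceq I$, $W=\Omega^{-1}Q\Omega^{-1}$ and $|v|_W^2=v^\top Wv$. Then $Z\sim N(\theta,\Gamma)$, and the standardized ridge estimator is $Z-g_\lambda(Z)$, where

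$$
g_\lambda(z)=\lambda\,\Omega(\hat\Sigma+\lambda I)^{-1}\Omega^{-1}z,\qquad g_\infty(z)=z .
$$

With $g=g_{\hat\lambda}(Z)$, the risk minus that of least squares, in units of $\sigma^2/n$, is

$$
\Delta=\mathbb E\big[|g|_W^2-2(Z-\theta)^\top Wg\big]. \tag{2}
$$

Each eigenvalue $\mu$ of $\hat\Sigma$ satisfies $|\lambda/(\mu+\lambda)|\ge|\lambda|/(\mu+|\lambda|)$. Hence

$$
|g_\lambda(z)|_W\ge c\min\{|\lambda|,\mu_{\min}/2\}\,|z|. \tag{3}
$$

For $|\lambda|\le\mu_{\min}/2$, expanding the inverse and using $\Omega A\Omega^{-1}=A$ gives

$$
|g_\lambda(z)|_W\le C|\lambda||z|,\qquad |\Gamma Wg_\lambda(z)-\lambda Az|\le C\lambda^2|z|. \tag{4}
$$

We use Stein's identity in the form $\mathbb E[(Z-\theta)^\top\Gamma^{-1}v(Z)]=\mathbb E\operatorname{div}v(Z)$, valid for Lipschitz vector fields $v$.

### A.2 Integrated risk

The impossibility proofs use only means in the span of $\Phi$. A rule can then be written as $\hat\lambda(Z,U)$, where $U$ collects the residual vector and any randomization. The variable $U$ is independent of $Z$, and its law does not depend on $\theta$. Almost-sure conclusions extend to all means because the laws of $Y$ are mutually absolutely continuous.

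Call $f$ a *marginal* on $\mathbb R^k$ if $f=\Pi*\varphi_k$ for a finite nonzero positive measure $\Pi$. On $\mathbb R^0$ we use the constant $1$.

**Lemma 8.** *Let $f$ be a marginal on $\mathbb R^m$. Put $s=\nabla\log f$ and $J=|g|_W^2+2s^\top\Gamma Wg$, where $g=g_{\hat\lambda(z,U)}(z)$. If the rule is safe, then*

$$
\int f\,\mathbb E_UJ\,dz\le0 .
$$

*Proof.* Safety and the triangle inequality give $\mathbb E|g|_W^2\le4\operatorname{tr}(W\Gamma)$ for every $\theta$. Thus Fubini's theorem applies when (2) is integrated against a finite measure. Use the measure $\Pi'=\Pi*N(0,I-\Gamma)$. If $\varphi_\Gamma$ is the $N(0,\Gamma)$ density, then $f=\Pi'*\varphi_\Gamma$ and

$$
\int(z-\theta)\varphi_\Gamma(z-\theta)\,\Pi'(d\theta)=-\Gamma\nabla f(z).
$$

The stated integral therefore equals $\int\Delta\,d\Pi'\le0$. ∎

### A.3 Dilation mixtures

Write $D_k=\sum_{j\le k}a_jz_j\partial_j$. Fix $k$ with $\alpha:=\sum_{j<k}a_j/a_k\le1$. For $h\ge1$ and $x\in\mathbb R^{k-1}$, set $T_hx=(h^{-a_j/a_k}x_j)_{j<k}$.

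Let $F$ be a marginal on $\mathbb R^{k-1}$, and let $\mathcal U$ be $\mathbb R$ or $[M,\infty)$. Let $h:\mathcal U\to[1,\infty)$ and $\pi:\mathcal U\to(0,1]$ be locally Lipschitz, with $\int h\pi<\infty$. Define

$$
P_x(u)=F(T_{h(u)}x)\pi(u),\qquad
f(x,y)=\int_{\mathcal U}P_x(u)\varphi(y-u)\,du,\qquad
b=\frac{D_{k-1}F}{F}(T_{h(u)}x).
$$

Brackets $\langle\cdot\rangle$ denote averaging over $u$ with density proportional to $P_x(u)\varphi(y-u)$. The chain rule and a change of variables give

$$
\partial_u\log P_x=\frac{\pi'}{\pi}-\frac{h'}{a_kh}\,b,\qquad
\int P_x(u)\,dx=\|F\|_1h^\alpha\pi\le\|F\|_1h\pi. \tag{5}
$$

**Lemma 9.** *Assume $|\partial_u\log P_x|\le1$. Then $f$ is a marginal, and*

$$
\partial_y\log f=\langle u-y\rangle,\qquad \frac{D_kf}{f}=\langle b\rangle+a_ky\langle u-y\rangle. \tag{6}
$$

*If $\mathcal U=\mathbb R$, then $\partial_y\log f=\langle\partial_u\log P_x\rangle$ and*

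$$
\frac{D_kf}{f}=\Big\langle\Big(1-\frac{yh'}{h}\Big)b+a_ky\frac{\pi'}{\pi}\Big\rangle. \tag{7}
$$

*If $\mathcal U=[M,\infty)$ and $y>0$, then (7) holds with "$\ge$". In either case, there is an absolute constant $C_0$ such that*

$$
\big\langle|u-y|+|u-y|^2\big\rangle\le C_0\qquad\text{whenever }y+1\in\mathcal U. \tag{8}
$$

*Proof.* The function $F\circ T_h$ is a mixture of Gaussian densities with covariance $T_h^{-2}\succeq I$, so it is a marginal. Hence $f$ is a mixture of marginals, and its mass is finite by (5).

Differentiating under the integral gives (6), since $D_{k-1}$ commutes with diagonal dilations. Integration by parts gives $\partial_yf=\int P_x'(u)\varphi(y-u)\,du$. On a half-line there is also the nonnegative boundary term $P_x(M)\varphi(y-M)$. Together with (5), this proves both versions of (7).

Finally, $P_x(y+v)/P_x(y+1)$ lies between $e^{-|v-1|}$ and $e^{|v-1|}$ whenever $y+v\in\mathcal U$. The left side of (8) is therefore at most

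$$
\frac{\int_{\mathbb R}(|v|+v^2)e^{|v-1|}\varphi(v)\,dv}{\int_1^\infty e^{1-v}\varphi(v)\,dv}. \qquad ∎
$$

Both impossibility proofs use the same cutoff. For $0<\delta<1<N$ and $t\ge1$, put $\chi(t)=t^{-\delta}\min\{1,(N/t)^{3-\delta}\}$. Direct calculation gives

$$
\Big|\frac{\chi'}{\chi}\Big|\le\frac3t,\qquad
\int_1^\infty t\chi\,dt<\infty,\qquad
\int_1^\infty t\,\frac{\chi'^2}{\chi}\,dt\le\delta+3N^{-\delta}. \tag{9}
$$

## Appendix B. Construction of a Dominating Rule

We prove both parts of Proposition 1 together. The rule is $\gamma\Lambda(Z/S)$, where $S=1$ for known variance and $S=\hat\sigma/\sigma$ for estimated variance. In both cases, $S>0$ is independent of $Z$, has a fixed law, and has finite moments of all positive orders.

### B.1 A pointwise divergence bound

Put $\kappa=\sum_{j<k}a_j-a_k>0$ and $\bar a=\operatorname{tr}A$. Define

$$
\ell(x)=(1+|x|^2)^{-1},\qquad \psi(y)=(1+|y|^2)^{-p},\qquad \rho_\epsilon(y)=\epsilon^{-d}\varphi_d(y/\epsilon),
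$$

and let $e(x,y)=\ell(x)\psi(y)$. Thus $\Lambda=\ell\rho_\epsilon-\eta e$.

Let $\mathcal Dv=\sum_ja_j\partial_j(z_jv)$, and split it as $\mathcal D_x+\mathcal D_y$. These operators commute with scalar dilations. We have

$$
\mathcal D_x\ell=\Big(\sum_{j\le k}a_j-\frac{2\sum_{j\le k}a_jx_j^2}{1+|x|^2}\Big)\ell\ge\kappa\ell .
$$

Since $a_j\ge a_k$ for $j>k$ and $pa_k=2\bar a$,

$$
\mathcal De\le\Big(\bar a-\frac{4\bar a|y|^2}{1+|y|^2}\Big)e\le-\bar ae+2\bar a\,\ell\,\mathbf 1_{\{|y|\le1\}} .
$$

Consequently,

$$
\mathcal D\Lambda\ge\kappa\ell\rho_\epsilon+\ell\,\mathcal D_y\rho_\epsilon+\eta\bar a\big(e-2\ell\,\mathbf 1_{\{|y|\le1\}}\big). \tag{10}
$$

### B.2 Gaussian averaging

Write $\theta=(\xi,\zeta)\in\mathbb R^k\times\mathbb R^d$, and abbreviate $[v]=\mathbb E\,v(Z/S)$. We repeatedly use

$$
1+|u+v|^2\le2(1+|u|^2)(1+|v|^2),\qquad
\min(1,t^2)\le\frac{1+|u|^2}{1+|u/t|^2}\le\max(1,t^2). \tag{11}
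$$

These inequalities, together with $\mathbf 1_{\{|y|\le1\}}\le2^{p+1}(1+|y|^2)^{-p-1}$, give

$$
[e]\ge c_1e(\theta),\qquad [\ell\,\mathbf 1_{\{|y|\le1\}}]\le\frac{C_1e(\theta)}{1+|\zeta|^2}. \tag{12}
$$

For the other two terms of (10), define $q_t(v)=\int\ell(x/t)\varphi_\Gamma(x-\xi,v-\zeta)\,dx$. Substituting $v=\epsilon Su$, after an integration by parts in the second formula, yields

$$
[\ell\rho_\epsilon]=\mathbb E\,S^d\!\int\varphi_d(u)\,q_S(\epsilon Su)\,du,
$$

$$
[\ell\,\mathcal D_y\rho_\epsilon]=-\epsilon\,\mathbb E\,S^{d+1}\!\int\varphi_d(u)\sum_{j\le d}a_{k+j}u_j\,(\partial_jq_S)(\epsilon Su)\,du .
$$

In the first formula, restrict to $|u|\le1$, to $|x-\xi|\le1$, and to a compact subset of $(0,\infty)$ that contains $S$ with positive probability. For the second, (11) and the Gaussian decay of $\nabla\varphi_\Gamma$ give

$$
|\nabla q_t(v)|\le C(1+t^2)\ell(\xi)\psi(v-\zeta)\le C(1+t^2)(1+|v|^2)^p\,e(\theta).
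$$

Hence, for every $R>0$,

$$
[\ell\rho_\epsilon]\ge c_R\,e(\theta)\mathbf 1_{\{|\zeta|\le R\}},\qquad
\big|[\ell\,\mathcal D_y\rho_\epsilon]\big|\le C_2\,\epsilon\,e(\theta). \tag{13}
$$

The constants in (12) and (13) do not depend on $\theta$, $\eta$ or $\epsilon\in(0,1)$.

Choose $R$ so that $2C_1/(1+R^2)\le c_1/2$. Next choose $\eta\in(0,1)$ with $2\eta\bar aC_1\le\kappa c_R$. Finally choose $\epsilon$ with $C_2\epsilon\le\eta\bar ac_1/4$. Treating $|\zeta|\le R$ and $|\zeta|>R$ separately in (10) gives

$$
[\mathcal D\Lambda]\ge c_2\,e(\theta)\quad\text{for all }\theta,\qquad c_2=\eta\bar ac_1/4. \tag{14}
$$

### B.3 The nonlinear remainder

Fix these parameters. Then $|\Lambda|\le Ce$ and $e(z)\le(1+|z|^2)^{-1}$. For small $\gamma$ we have $|\gamma\Lambda|\le\mu_{\min}/2$, so the rule is feasible. Equations (2) and (4), with Stein's identity conditional on $S$, give

$$
\Delta\le-2\gamma[\mathcal D\Lambda]+C\gamma^2\,\mathbb E\big[e(Z/S)^2\big(|Z|^2+|Z-\theta|^2\big)\big].
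$$

Because $e(Z/S)|Z|^2\le S^2$, the last expectation is at most $\mathbb E[e(Z/S)(S^2+|Z-\theta|^2)]$. By (11), this is at most $Ce(\theta)$. Therefore

$$
\Delta\le(-2c_2\gamma+C\gamma^2)\,e(\theta)<0
$$

for every $\theta$ once $\gamma$ is small. This proves Proposition 1. ∎

## Appendix C. Impossibility for Superincreasing Spectra

### C.1 Marginals that are nearly constant along the ridge direction

**Lemma 10.** *Suppose $(a_j)$ is superincreasing. For each $k\le m$ there is $K_k<\infty$ such that, for every $\epsilon\in(0,1)$, some marginal $f$ on $\mathbb R^k$ satisfies*

$$
f(0)\ge2^{-k},\qquad |\nabla f|\le\epsilon f,\qquad |D_kf|\le K_kf,\qquad
\mathcal I(f):=\int\frac{(D_kf)^2}{f\,|z|^2}\,dz\le\epsilon .
$$

*Proof.* Start at $k=0$ with the constant $1$, and set $K_0=0$ and $\mathcal I=0$. For the inductive step, let $F$ have the stated properties in dimension $k-1$, with a tolerance $\epsilon'\le\epsilon/2$ to be chosen. Fix $L\ge1$ with $(3+K_{k-1}/a_k)/L\le\epsilon/2$. Define $f$ as in Appendix A.3, using

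$$
\mathcal U=\mathbb R,\qquad h(u)=\max(1,|u|/L),\qquad \pi=\chi\circ h .
$$

By (5) and (9), $|\partial_u\log P_x|\le\epsilon/2$. Lemma 9 therefore applies and gives $|\partial_yf|\le\epsilon f/2$. Since $T_h$ is a contraction, $|\nabla_xf|\le\epsilon'f$. Also $f(0)\ge F(0)\int_{-1}^1\varphi\ge F(0)/2$. This proves the first two properties.

The factor $1-yh'/h$ equals $1$ for $|u|<L$ and $(u-y)/u$ for $|u|>L$. Moreover, $|y\pi'/\pi|\le3(1+|u-y|)$. Equations (7) and (8) give the third property, with

$$
K_k=(K_{k-1}+3a_k)(1+C_0).
$$

For the fourth property, Jensen's inequality in (7) gives

$$
\frac{(D_kf)^2}{f}\le2\int\Big\{\Big(1-\frac{yh'}h\Big)^2b^2+a_k^2y^2\Big(\frac{\pi'}\pi\Big)^2\Big\}P_x(u)\varphi(y-u)\,du .
$$

Put $\nu=a_1/a_k$. In the first term, which is absent for $k=1$, use $|z|^2\ge|x|^2\ge h^{2\nu}|T_hx|^2$. In the second use $|z|^2\ge y^2$. Integrating over $x$, with Jacobian $h^\alpha\le h$, and then over $y$, we obtain

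$$
\begin{aligned}
\mathcal I(f)&\le2\,\mathcal I(F)\Big(2L+2\int_L^\infty(u/L)^{1-2\nu}u^{-2}\,du\Big)+2a_k^2\|F\|_1\int h\,\frac{\pi'^2}{\pi}\,du\\
&\le2\epsilon'\Big(2L+\frac1{\nu L}\Big)+\frac{4a_k^2\|F\|_1}{L}\big(\delta+3N^{-\delta}\big).
\end{aligned}
$$

The number $L$ does not depend on $\epsilon'$. Choose $\epsilon'$ so that the first term is at most $\epsilon/2$, and fix the corresponding $F$. Then choose $\delta$ small and $N$ large so that the second term is at most $\epsilon/2$. ∎

### C.2 Proof of Proposition 2

Take $f$ from Lemma 10 with $k=m$ and small $\epsilon$, so that $|s|\le\epsilon$. We bound $J$ in three cases.

If $|z|\le1$, Young's inequality gives $J\ge\frac12|g|_W^2-C\epsilon^2$.

If $|z|>1$ and $|\lambda|>\mu_{\min}/2$, then $|g|_W\ge c$ by (3). Hence $J\ge|g|_W^2-C\epsilon|g|_W\ge\frac12|g|_W^2$.

If $|z|>1$ and $|\lambda|\le\mu_{\min}/2$, then (3), (4) and Young's inequality give

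$$
2|s^\top\Gamma Wg|\le2|\lambda|\frac{|D_mf|}{f}+C\epsilon\lambda^2|z|
\le\frac12|g|_W^2+C\frac{(D_mf)^2}{f^2|z|^2}.
$$

For a safe rule, Lemma 8 now implies

$$
\int f\,\mathbb E_U|g|_W^2\,dz\le C\epsilon^2\int_{|z|\le1}f\,dz+C\epsilon .
$$

We have $f(0)e^{-\epsilon|z|}\le f(z)\le f(0)e^{\epsilon|z|}$ and $f(0)\ge2^{-m}$. Dividing by $f(0)$ gives

$$
\int e^{-|z|}\,\mathbb E_U|g|_W^2\,dz\le C\epsilon .
$$

Letting $\epsilon\to0$ shows that $g=0$ almost surely. By (3), $\hat\lambda=0$ almost surely. ∎

## Appendix D. Forced Sign-Switch Behavior

Here $\Gamma=I$ and $W=\operatorname{diag}(w_j)$, with $w_j=a_j\mu_j$. Also $g_j=t_jz_j$, where $t_j=\lambda/(\mu_j+\lambda)$. Write $z=(x,y)$ with $y=z_m$.

For Proposition 4 it suffices to treat $\{y>r\}$ with $r>0$. The remaining cases follow by reflection and by letting $r\downarrow0$. Constants below may depend on $r$, but not on $M$, $\delta$ or $N$.

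### D.1 A prior far along the weakest direction

Define

$$
F_1(v)=\int_0^1e^{-tv^2/2}\,dt,\qquad F(x)=\prod_{j<m}F_1(x_j).
$$

The function $F_1$ is an integrable mixture of centered Gaussians of variance at least one, so $F$ is a marginal. Integration by parts gives $vF_1'=2e^{-v^2/2}-2F_1\in[-2F_1,0]$. Together with $|F_1'|\le|v|F_1$, this also gives $|F_1'|\le2F_1$.

Apply Appendix A.3 with $k=m$, with $M\ge\max(6,r+2)$, and with

$$
\mathcal U=[M,\infty),\qquad h(u)=u,\qquad \pi(u)=(1-u^{-1/2})\chi(u).
$$

Then $|b|\le2\sum_{j<m}a_j\le2a_m$. By (5), $|\partial_u\log P_x|\le6/u\le1$, so Lemma 9 applies. Averaging the bounds on $F_1$ gives

$$
|z_js_j|\le2,\qquad |s_j|\le2\qquad(j<m). \tag{15}
$$

### D.2 Pointwise bounds

For $\lambda\in[0,\infty]$, put $t=t_m\in[0,1]$. We have $t_j\le Ct$ and the identity

$$
\mu_jt_j-\mu_mt=(\mu_j-\mu_m)\,t_jt .
$$

By (15), there is a constant $C_3$ such that

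$$
s^\top Wg=\sum_ja_j\mu_jt_jz_js_j\ge\mu_mt\,\frac{D_mf}{f}-C_3t^2. \tag{16}
$$

*The region $r<y\le M-1$.* Since $u\ge M$, equation (6) gives

$$
\frac{D_mf}{f}\ge a_m\{y(M-y)-2\}\ge a_m\big(\min\{r(M-r),M-1\}-2\big).
$$

For large $M$, the right side of (16) is therefore nonnegative. Thus $J\ge|g|_W^2$ whenever $\lambda\ge0$.

*The region $y>M-1$.* We have $\pi'/\pi\ge\frac12u^{-3/2}-|\chi'/\chi|$. Jensen's inequality and (8) give $\langle u^{-3/2}\rangle\ge(y+C_0)^{-3/2}$. Since $y/u\le1+|u-y|$, equation (8) also gives $\langle|u-y|/u\rangle\le C_0/y$. The half-line version of (7) yields, for large $M$,

$$
\frac{D_mf}{a_mf}\ge-\frac{2C_0}{y}+\frac{y}{2(y+C_0)^{3/2}}-y\langle|\chi'/\chi|\rangle\ge-y\langle|\chi'/\chi|\rangle .
$$

For large $M$ we also have $2C_3t^2\le\frac14w_mt^2y^2\le\frac14|g|_W^2$. Hence, for $\lambda\ge0$,

$$
J\ge\tfrac34|g|_W^2-2w_mty\langle|\chi'/\chi|\rangle\ge\tfrac12|g|_W^2-4w_m\langle(\chi'/\chi)^2\rangle .
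$$

By (5) and (9),

$$
\int f\,\langle(\chi'/\chi)^2\rangle\,dz\le\|F\|_1\big(\delta+3N^{-\delta}\big).
$$

*The region $y\le r$.* For either sign of $\lambda$, completing the square gives $J\ge-|s|_W^2$. Equations (5), (6) and (15) imply

$$
\int_{y\le r}f|s|_W^2\,dz\le C\int_M^\infty u\int_{u-r}^\infty(1+v^2)\varphi(v)\,dv\,du\le CM\varphi(M-r).
$$

### D.3 Proof of Proposition 4

Let the rule be safe and nonnegative on $\{y>r\}$. Lemma 8 and the three bounds give

$$
\int_{y>r}f\,\mathbb E_U|g|_W^2\,dz\le CM\varphi(M-r)+C\big(\delta+3N^{-\delta}\big).
$$

Let $N\to\infty$ and then $\delta\to0$. The last term vanishes, and $f$ increases to the function $f_M$ obtained by setting $\chi=1$. Monotone convergence applies on the left.

Fix $r'>r$. For $r'\le y\le M$, use $F(T_ux)\ge F(x)$ and restrict to $u\in[M,M+1/M]$. This gives

$$
f_M(x,y)\ge cM^{-1}\varphi(M-r')F(x).
$$

Consequently,

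$$
\int_{r'\le y\le M}F(x)\,\mathbb E_U|g|_W^2\,dz\le CM^2\frac{\varphi(M-r)}{\varphi(M-r')}\longrightarrow0\qquad(M\to\infty).
$$

Thus $g=0$ almost surely on $\{y\ge r'\}$. Letting $r'\downarrow r$ and applying (3) completes the proof. ∎

### D.4 Proofs of Theorem 5 and Corollary 6

The first case of Theorem 5 is Proposition 1 with $k=m$, and the third is Proposition 2. In the second case, Proposition 1 gives existence and Proposition 4 gives the displayed implication. Taking $r=0$ in Proposition 4 shows that a dominating rule must be negative with positive probability.

It must also be positive with positive probability. Otherwise $1-t_j\ge1$ almost surely, with strict inequality on an event of positive probability. At mean zero its risk, $\mathbb E\sum_jw_j(1-t_j)^2Z_j^2$, would then exceed that of least squares.

For Corollary 6, the condition number is $a_m/a_1$. If it is below $m-1$, then $a_m<\sum_{j<m}a_j$. The spectrum $(1,\dots,1,m-1)$ shows sharpness. For a superincreasing spectrum, the partial sums at least double at each step, so $a_m\ge2^{m-2}a_1$. Equality holds for $(1,1,2,4,\dots,2^{m-2})$. ∎

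## Appendix E. Large Gain under Exact Safety

The assertion about nonnegative rules in Theorem 7 follows from Proposition 4, since $a_m=1/\mu\ge k$.

Write $Z=(X,V)$, with $X\sim N(\xi,I_k)$ and $V\sim N(\zeta,1)$ independent. Fix $r\ge1$ with $(1+B^2)/r^2\le\epsilon/2$, and put $\tau=\min(1,k/|X|^2)$. Define

$$
\hat\lambda=
\begin{cases}
\tau/(1-\tau),&|V|\le r\sqrt\tau,\\
-\mu\tau^{3/2}/2,&r<|V|\le3r,\\
0,&\text{otherwise},
\end{cases}
$$

with $1/0=\infty$. The first branch applies positive-part James–Stein shrinkage to $X$.

By symmetry, assume $\zeta\ge0$. Let $\Delta_+$ and $\Delta_-$ be the contributions of the first two branches to (2), and put $\omega=\mathbb E\tau^{3/2}\in(0,1]$. We will use the identity $\mathbb E[V\mid|V|]=|V|\tanh(\zeta|V|)$.

### E.1 The positive branch

Let $G(v)=\mathbb P(|V|\le v)=v\int_{-1}^1\varphi(vu-\zeta)\,du$, and put $H=G(r\sqrt\tau)$. Differentiation gives $vG'(v)\le(1+r\zeta)G(v)$ for $v\le r$. Since $x\cdot\nabla\tau$ is either $0$ or $-2\tau$,

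$$
\operatorname{div}(H\tau x)\ge(k-3-r\zeta)H\tau .
$$

By Stein's identity and $\tau|X|^2\le k$, the first $k$ coordinates contribute at most $(-k+6+2r\zeta)\,\mathbb E[H\tau]$.

On this branch, $t_m\in[0,1]$ depends only on $X$. The loss difference in the last coordinate is $t_m^2V^2-2t_mV(V-\zeta)\le2t_m\zeta V$. Since $0\le\tanh u\le u$ for $u\ge0$, its contribution is at most $2r^2\zeta^2\,\mathbb E[H\tau]$. Therefore

$$
\Delta_+\le(-k+7+3r^2\zeta^2)\,\mathbb E[H\tau]. \tag{17}
$$

Bounding the normal density on $[-r,r]$ also gives

$$
2r\varphi(\zeta+r)\,\omega\le\mathbb E[H\tau]\le2r\varphi\big((\zeta-r)_+\big)\,\omega. \tag{18}
$$

### E.2 The negative branch

Let $q=\mathbb P(r<|V|\le3r)$. On this event, $X$ is multiplied by $1+c(X)$, where $c$ is radially nonincreasing and $0\le c\le\tau^{3/2}/k$. By Stein's identity, these coordinates contribute at most

$$
q\,\mathbb E\big[c^2|X|^2+2kc\big]\le3q\omega .
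$$

The coordinate $V$ is multiplied by $1+\tilde c(X)$, where $\tau^{3/2}/2\le\tilde c\le\tau^{3/2}$. Its loss difference is at most $\tilde c\,(3V^2-2\zeta V)$. Using the formula for $\mathbb E[V\mid|V|]$, we obtain

$$
\Delta_-\le q\omega\,\{3+27r^2-r\zeta\tanh(r\zeta)\}. \tag{19}
$$

### E.3 Domination and the risk bound

Choose $\zeta_1\ge3r$, depending only on $r$, such that for all $\zeta\ge\zeta_1$ the braces in (19) are at most $-1$ and

$$
2(7+3r^2\zeta^2)\,\varphi(\zeta-r)<\varphi(\zeta-2r).
$$

For such $\zeta$, we have $q\ge\mathbb P(2r\le V\le3r)\ge r\varphi(\zeta-2r)$. Equations (17)–(19) then give $\Delta<0$.

For $0\le\zeta\le\zeta_1$ and $k>7+3r^2\zeta_1^2$, the same equations give

$$
\frac{\Delta}{\omega}\le-2r\varphi(\zeta_1+r)\,(k-7-3r^2\zeta_1^2)+3+27r^2 .
$$

This is negative once $k$ exceeds a constant depending only on $r$. The rule therefore improves strictly on least squares everywhere, for every $\mu\le1/k$.

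Finally, suppose $\zeta\le B$. Markov's inequality gives $\tau(1-H)\le(1+B^2)/r^2\le\epsilon/2$. The variable $\Xi=|X|^2/(k+|\xi|^2)$ has mean one and variance at most $4/k$, and

$$
\tau\ge\frac{k}{k+|\xi|^2}\big(1-|\Xi-1|\big).
$$

Hence $\mathbb E[H\tau]\ge k/(k+|\xi|^2)-2/\sqrt k-\epsilon/2$. By (17) and (19), the risk satisfies

$$
k+1+\Delta\le\frac{k|\xi|^2}{k+|\xi|^2}+\frac{\epsilon k}{2}+2\sqrt k+11+3r^2B^2+27r^2 .
$$

For sufficiently large $k$, this is the bound in Theorem 7. ∎
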